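# Equilibrium selection and the collapse of the participation dimension in nonlinear recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a network of $N$ neurons with Gaussian couplings and quenched Gaussian inputs, Mato, Rigatuso and Torroba found that the equilibrium outputs have participation dimension $N(1-\lambda^2\langle f'\rangle^2)^2$. They concluded that a sublinear activation $f$ keeps the dimension proportional to $N$ at every coupling $\lambda$. We determine how far this holds for odd, increasing, sublinear activations that are concave on the positive axis and satisfy mild regularity conditions. The answer is controlled by $\chi=\lambda^2\langle f'^2\rangle$. If $\chi<1$, then with high probability the formula holds asymptotically for every rule that selects one equilibrium per input. If $\chi>1$, then with high probability some rule has the predicted single-neuron statistics but a dimension bounded independently of $N$. The selected equilibria are exact, but we do not claim that they are stable. For power-law activations with exponent $0<p\le 1/2$, this collapse is possible at every positive coupling.

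## 1 Introduction

The participation dimension summarizes how many directions carry the variability of a neural population [2]. It is sensitive to very weak correlations between neurons, so single-neuron mean-field theory does not determine it. For random networks it was obtained first in the linear case [3,4], and then for nonlinear dynamics by cavity and related methods [5–8].

Mato, Rigatuso and Torroba [1] considered inputs that are frozen during each trial. The response is then an equilibrium of the network, and the covariance is an average over inputs. A replica calculation gave

$$D_{PR}=N(1-\lambda^2U^2)^2,\qquad U=\langle f'\rangle . \tag{1.1}$$

The coefficient of $N$ is positive for sublinear activations. On this basis they argued that the nonlinearity removes the loss of dimension that occurs in linear networks.

Their calculation drops the Jacobian of the equilibrium equation and does not say which equilibrium is meant when there are several. Yet the expected number of equilibria can be exponentially large [10–12]. One could hope that this ambiguity is harmless, and that (1.1), or at least a lower bound growing with $N$, holds however the equilibria are chosen.

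We show that this is true up to a sharp threshold and false beyond it. For the activations of Sec. 2.1, the threshold is $\chi=\lambda^2\langle f'^2\rangle=1$, the mean-field instability line [8,9]. Below it, (1.1) holds uniformly over all selections of equilibria. Above it, the best lower bound valid for all selections is a constant. A finite fraction of the variance can be placed along any prescribed sign pattern, while the activity of a randomly chosen neuron keeps its mean-field distribution. If a vanishing fraction of trials may be discarded, every dimension between a constant and (1.1), up to a factor $1-o(1)$, occurs in the same network.

Sec. 2 defines the model and the replica integrals. Sec. 3 states and proves the two theorems, and Sec. 4 applies them to the activations of [1] and compares them with earlier work. Sec. 5 lists what remains open. The technical lemmas are proved in the appendices.

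## 2 Model and replica representation

### 2.1 Equilibria and selections

Let $W_{ij}\sim\mathcal N(0,\lambda^2/N)$ and $\xi_i\sim\mathcal N(0,D)$ be independent, with $\lambda,D>0$ fixed. An equilibrium is a solution of

$$T\phi:=\phi-Wf(\phi)=\xi . \tag{2.1}$$

We write $u=f(\phi)$, $\Lambda=\operatorname{diag}f'(\phi_i)$ and $J=I-W\Lambda$. Throughout, $f$ is *admissible*, which means the following:

- $f$ is odd and continuous, and $f(x)/x\to0$ as $x\to\infty$.
- On $(0,\infty)$ it is $C^2$, with $f'>0$ and $-C(1+x^{-2})\le f''\le0$.
- For some $p_0\in(0,1]$, the function $x^{1-p_0}f'(x)$ has a positive finite limit as $x\downarrow0$.

Constants $c,C>0$ do not depend on $N$, which is taken large. "With high probability" means with probability $1-o(1)$.

Equilibria exist by Brouwer's theorem. With high probability $\|W\|\le3\lambda$. Since $|f(x)|\le|x|/(6\lambda)+C$, every equilibrium then satisfies

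$$|\phi|\le C\sqrt N+2|\xi| . \tag{2.2}$$

For fixed $W$, a *selection* is a measurable, possibly randomized, choice of one equilibrium for each $\xi$. Let $\mu$ be the resulting law of $\phi$. As in [1],

$$C^f=\int uu^{\mathsf T}d\mu,\qquad D_{PR}=\frac{(\operatorname{tr}C^f)^2}{\operatorname{tr}[(C^f)^2]} .$$

A *partial selection* may discard some trials, so that $\mu$ has mass $|\mu|\le1$.

Let $\langle\cdot\rangle_g$ denote the average over $x\sim\mathcal N(0,g)$. The function $(D+\lambda^2\langle f^2\rangle_g)/g$ decreases strictly from $\infty$ to $0$. Hence the self-consistent equation

$$G=D+\lambda^2\langle f^2\rangle_G \tag{2.3}$$

has a unique solution. Define

$$\rho=\langle f^2\rangle_G,\quad U=\langle f'\rangle_G,\quad \chi=\lambda^2\langle f'^2\rangle_G,\quad \omega=\lambda^2\partial_g\langle f^2\rangle_g\big|_{g=G}=\frac{\lambda^2\langle xff'\rangle_G}{G}.$$

Concavity gives $xf'\le f$ for $x>0$, so $\omega\le1-D/G<1$. We have $\chi=\infty$ exactly when $p_0\le1/2$.

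For two centered Gaussians with variance $G$ and covariance $q$, the Hermite expansion gives

$$\Psi(q):=\lambda^2\,\mathbb E f(x)f(x')=\sum_{k\text{ odd}}w_k(q/G)^k,\qquad w_k\ge0. \tag{2.4}$$

Here $\Psi(G)=G-D$, $\Psi'(0)=\lambda^2U^2$ and $\Psi'(G^-)=\chi$. In particular, $\Psi$ is convex on $[0,G]$ and $|\Psi(q)|\le(1-D/G)|q|$.

When $p_0>1/2$, Gaussian integration by parts applied to $f^2/x$ gives

$$\Delta(g):=g\langle f'^2\rangle_g-\langle f^2\rangle_g=\Big\langle\frac{(f-xf')^2}{x^2/g}\Big\rangle_g,\qquad G(\chi-1)=\lambda^2\Delta(G)-D. \tag{2.5}$$

On $(0,\infty)$, the function $f-xf'$ is nonnegative, nondecreasing and not identically zero. So $\Delta$ is positive and nondecreasing. Since $G$ increases with $\lambda$, there is a single coupling $\lambda_c\in(0,\infty)$ with $\chi<1$ below it and $\chi>1$ above it. For $p_0\le1/2$ we set $\lambda_c=0$.

### 2.2 Collective fields

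Consider $n$ replicas $\boldsymbol\phi=(\phi^1,\dots,\phi^n)$ with overlaps $Q_{ab}=u^a\cdot u^b/N$. Let $\gamma_\Sigma$ denote the measure, and also its density, under which the $N$ vectors $(\phi_i^1,\dots,\phi_i^n)$ are independent $\mathcal N(0,\Sigma)$.

For one replica, $Wu+\xi$ has law $\gamma_{\hat G}$, where $\hat G=D+\lambda^2|u|^2/N$. Conditionally on $Wu+\xi=\phi$, the rows of $W$ are independent Gaussian vectors, with

$$\mathbb EW=\frac{\lambda^2\phi u^{\mathsf T}}{N\hat G},\qquad \frac{\lambda^2D}{N\hat G}I\preceq\text{row covariance}\preceq\frac{\lambda^2}{N}I. \tag{2.6}$$

With several replicas, the disorder average produces $\gamma_{\hat\Sigma}(\boldsymbol\phi)$, where $\hat\Sigma=\mathcal A(Q)+\epsilon I$, the map $\mathcal A$ is affine, and $0\le\epsilon\le1/N$ is a regularization. The saddle points are the fixed points of the smooth map $F(\Sigma)=\mathcal A(\mathbb E_{\gamma_\Sigma}Q)$ on positive definite matrices.

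**Lemma 1.** *Let $\mathcal K$ be a compact set of positive definite matrices. Suppose that $F$ has exactly one fixed point $\Sigma_*$ in $\mathcal K$, that it is interior, and that $I-L$ is invertible, where $L=F'(\Sigma_*)$. Put $y_N=\sqrt N(\hat\Sigma-\Sigma_*)$ and $d\pi_N=\mathbf 1\{\hat\Sigma\in\mathcal K\}\gamma_{\hat\Sigma}(\boldsymbol\phi)\,d\boldsymbol\phi$.*

*(i) For each $m>1$ there are $c,C$ such that, for all functions $h\ge0$ and all $x\ge0$,*
$$\int_{|y_N|\ge x}h\,d\pi_N\le Ce^{-cx^2}\sup_{\Sigma\in\mathcal K}\|h\|_{L^m(\gamma_\Sigma)} .$$

*(ii) If $\gamma_{\Sigma_*}(S_N)\to0$, then $\pi_N(S_N)\to0$.*

*(iii) Let $y$ be the Gaussian limit of $y_N$ under $\gamma_{\Sigma_*}$. For continuous $\psi$ of polynomial growth,*
$$\int\psi(y_N)\,d\pi_N\to\frac{\mathbb E\,\psi\big((I-L)^{-1}y\big)}{|\det(I-L)|}.$$

The proof is in Appendix A.

## 3 Large $N$ solution

**Theorem 1.** *Let $f$ be admissible and $\chi<1$. With high probability in $W$, every selection satisfies $D_{PR}/N=(1-\lambda^2U^2)^2+o(1)$, uniformly in the selection.*

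**Theorem 2.** *Let $f$ be admissible and $1<\chi\le\infty$. There are $\kappa>0$ and $K<\infty$, depending only on $f,\lambda,D$, such that for any deterministic pattern $s\in\{\pm1\}^N$ the following hold with high probability in $W$.*

*(a) There is a selection with zero mean output such that*
$$\operatorname{tr}C^f=N(\rho+o(1)),\qquad s^{\mathsf T}C^fs\ge\tfrac12\kappa^2N^2,\qquad D_{PR}\le K .$$
*Under this selection, the law of $\phi_i$ for a uniformly chosen neuron $i$ converges weakly to $\mathcal N(0,G)$.*

*(b) Every number between $K$ and $(1-o(1))N(1-\lambda^2U^2)^2$ is the participation dimension of a partial selection that discards a fraction $o(1)$ of the trials.*

### 3.1 The measure without the Jacobian

Dropping the Jacobian, as in [1], leads to the density $\gamma_D(T\phi)$. We restrict it to a shell and allow a regularization:

$$A=\{\phi:|\hat G-G|\le N^{-1/4}\},\qquad d\nu_W=\mathbf 1_A\,\gamma_{D+\epsilon}(T\phi)\,d\phi .$$

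The next lemma shows that no moderate reweighting of $\nu_W$ changes the dimension.

**Lemma 2.** *Fix a sequence $0\le\epsilon\le1/N$ and let $v_*=\rho^2/(1-\lambda^2U^2)^2$. There are positive numbers $e_N\to0$ such that, with high probability, every $\mu=h\nu_W$ with $|\mu|\le1$ satisfies*
$$\operatorname{tr}C^f=N|\mu|(\rho+o(1)),\qquad\Big|\tfrac1N\operatorname{tr}[(C^f)^2]-v_*|\mu|^2\Big|\le e_N\int h^2d\nu_W .$$

*Proof.* The first claim follows from the definition of $A$. The quantity inside the absolute value is the quadratic form, evaluated at $h$, of the symmetric kernel $k_{12}=(u^1\cdot u^2)^2/N-v_*$ on $L^2(\nu_W)$. It suffices to show that the operator norm of $k$ tends to zero in probability. We have

$$\mathbb E\|k\|^4\le\mathbb E\operatorname{tr}k^4=\int_{A^4}k_{12}k_{23}k_{34}k_{41}\,\gamma_{\hat\Sigma}\,d\boldsymbol\phi,\qquad\hat\Sigma=(D+\epsilon)I+\lambda^2Q .$$

Apply Lemma 1 with $\mathcal K=\{\Sigma\succeq DI/2,\ \Sigma_{aa}\le2G\}$. By (2.3) and (2.4), the only fixed point is $GI$. The map $L$ multiplies diagonal entries by $\omega$ and off-diagonal entries by $\lambda^2U^2<1$. By (i), the restriction to $A^4$ is immaterial.

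The variables $y_{ab}$ with $a<b$ are independent, with variance $\lambda^4\rho^2$. By (iii), the four overlaps $u^a\cdot u^b/\sqrt N$ therefore become independent $\mathcal N(0,v_*)$ variables, up to an overall normalization. Each factor $k_{ab}$ has limiting mean zero, so the integral tends to zero. ∎

### 3.2 Below the threshold

The following estimates on the Jacobian are proved in Appendix B.

**Lemma 3.** *Let $\chi<1$ and $B=\{|\phi|^2\le bN\}$ with $b$ fixed. Then*
$$\mathbb E\int_{A\cap B}(\det J)^2\gamma_D(T\phi)\,d\phi\le C,\qquad\mathbb E\int_{B\setminus A}|\det J|\,\gamma_D(T\phi)\,d\phi\le Ce^{-c\sqrt N}.$$

*Proof of Theorem 1.* The map $T$ is $C^1$ away from the coordinate hyperplanes. It sends these hyperplanes to a null set, because they split into pieces on which $T$ is a $C^1$ function of fewer than $N$ variables. The area formula then gives, for every selection and every Borel set $S$,

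$$\mu(S)\le\int\#\{\phi\in S:T\phi=\xi\}\,d\gamma_D(\xi)=\int_S|\det J|\,\gamma_D(T\phi)\,d\phi . \tag{3.1}$$

By (2.2), we have $\int|u|^4d\mu\le CN^2$, and $\mu(B^c)\le e^{-cN}$ for large $b$. By (3.1), Lemma 3 and Markov's inequality, with high probability all selections have $\mu(B\setminus A)\le e^{-c\sqrt N}$. So the complement of $A\cap B$ contributes $o(1)$ to $C^f$ in trace norm.

On $A\cap B$, (3.1) says that $\mu=h\nu_W$ with $\epsilon=0$ and $h\le|\det J|$. By Lemma 3, with high probability $\int h^2d\nu_W\le e_N^{-1/2}$ for all selections. Lemma 2 completes the proof. ∎

### 3.3 Equilibria above the threshold

From now on $\chi>1$ and $\epsilon=e^{-\sqrt N}$. For each pair $(W,\xi)$, define a measure on approximate equilibria and its total mass:

$$dM=\mathbf 1_A\,\gamma_\epsilon(T\phi-\xi)\,d\phi,\qquad Z=M(\mathbb R^N).$$

We will show that $Z$ is rarely small, and that $M$ is spread over exponentially many distant regions.

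Let $d(\phi)$ be the quadratic Wasserstein distance between the empirical law of the $|\phi_i|$ and the law of $|x|$ for $x\sim\mathcal N(0,G)$. Fix $\eta_N\to0$ with $\eta_N\ge1/N$ and $\gamma_G(d\le\eta_N/2)\to1$. Call $\phi$ *typical* if $d(\phi)\le\eta_N$. Typical configurations have $|u|^2/N=\rho+o(1)$ uniformly.

We use three lemmas, proved in Appendices C, D and E.

**Lemma 4.** *There is $\delta>0$ such that the set $\mathcal P=\{\lambda^2|u^1-u^2|^2\le\delta N\}$ of nearby pairs satisfies $\mathbb E\,(M\otimes M)(\mathcal P)\le e^{-cN}$.*

**Lemma 5.** *Let $Z_N\ge0$ be functions of standard Gaussian vectors $X$ of arbitrary dimensions. Let $X_t=tX+\sqrt{1-t^2}X'$, where $X'$ is an independent copy. Suppose that $\mathbb E\,Z_N(X)Z_N(X_t)\to R(t)$ for every $t\in[0,1]$, where $R$ is analytic in a neighborhood of $[0,1]$ and $R(0)>0$. Then $\mathbb P(Z_N\le a_N)\to0$ for every sequence $a_N\to0$.*

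**Lemma 6.** *There is a measurable set of "good" triples $(W,\xi,\phi)$ with $\mathbb E\,M(\text{not good})\to0$. Each good triple determines measurably a typical equilibrium $\phi^\star$ with $|f(\phi^\star)-f(\phi)|\le1/N$.*

Let $M^\circ$ be the restriction of $M$ to good triples, and let $Z^\circ$ be its mass.

**Proposition 7.** *For every sequence $a_N\to0$, we have $\mathbb P(Z^\circ\le a_N)\to0$. Moreover, there is $\kappa>0$ such that, for each $s\in\{\pm1\}^N$, with high probability in $(W,\xi)$ some typical equilibrium satisfies $s\cdot f(\phi)\ge\kappa N$.*

*Proof. Step 1: the mass is not small.* Two copies of $(W,\xi)$ with correlation $t$ give

$$R_N(t):=\mathbb E\,ZZ_t=\int_{A^2}\gamma_{\hat\Sigma}\,d\boldsymbol\phi,\qquad\hat\Sigma_{aa}=\hat G(\phi^a)+\epsilon,\quad\hat\Sigma_{12}=t(D+\lambda^2Q_{12}).$$

A saddle point has diagonal entries $G$, and its off-diagonal entry is a root of
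$$h_t(q)=t(D+\Psi(q))-q .$$
By (2.4) there is no negative root. On $[0,G]$ the function $h_t$ is convex, with $h_t(0)=tD$ and $h_t(G)=(t-1)G$. For $t=1$ we also have $h_1'(G^-)=\chi-1>0$. So for every $t\in[0,1]$, the function $h_t$ is negative just below $G$. It therefore has exactly one root $q_t\in[0,G)$, and $h_t'(q_t)<0$. By the implicit function theorem, $q_t$ is analytic near $[0,1]$. The map $L$ is triangular, with diagonal $(\omega,\omega,t\Psi'(q_t))$.

For $t<1$ we have $|\hat\Sigma_{12}|\le t(G+o(1))$ on $A^2$. So Lemma 1 applies with $\mathcal K=\{|\Sigma_{aa}-G|\le\eta,\ |\Sigma_{12}|\le(1+t)G/2\}$ and small $\eta$.

For $t=1$, decrease $\delta$ until $q_1<G-\delta/4$, and take $\mathcal K=\{|\Sigma_{aa}-G|\le\eta,\ D-G\le\Sigma_{12}\le G-\delta/4\}$. A pair in $A^2$ with $\hat\Sigma\notin\mathcal K$ belongs to $\mathcal P$, and such pairs are negligible by Lemma 4. Thus, for all $t\in[0,1]$,

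$$R_N(t)\to\frac1{(1-\omega)^2\,(1-t\Psi'(q_t))}.$$

The limit is analytic and positive, so Lemma 5 applies to $Z$. Since $\mathbb E(Z-Z^\circ)\to0$, the first claim follows.

*Step 2: the equilibria are spread out.* Among the outputs of good configurations in $A$, take a maximal set with mutual distances at least $\sqrt{\delta N}/(2\lambda)$, and let $n_0$ be its size. Assigning each configuration to a nearest point gives $n_0$ cells. Any two configurations in one cell form a pair in $\mathcal P$. By Cauchy–Schwarz,

$$(Z^\circ)^2\le n_0\,(M\otimes M)(\mathcal P).$$

Step 1 with $a_N=1/N$ and Lemma 4 give $n_0\ge e^{cN}$ with high probability. By Lemma 6, there is then a set $\mathcal T$ of at least $e^{cN}$ outputs of typical equilibria, with mutual distances at least $c\sqrt N$ and norms at most $C\sqrt N$.

*Step 3: one of them is aligned with $s$.* Let $g$ be a standard Gaussian vector. Sudakov's inequality [18] states that a finite set with mutual distances at least $r$ satisfies $\mathbb E\max_u g\cdot u\ge cr\sqrt{\log|\mathcal T|}$. For our set the right side is at least $c_1N$.

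Write $g_i=s_i|g_i|$ with uniform signs, and separate the coordinates with $|g_i|>b$. The function $(t_i)\mapsto\mathbb E_s\max_u\sum_it_is_iu_i$ is convex, so its maximum on $[-b,b]^N$ is attained at a vertex. Hence

$$c_1N\le b\,\mathbb E_s\max_{u\in\mathcal T}s\cdot u+CN\big(\mathbb E\,g_1^2\mathbf 1_{|g_1|>b}\big)^{1/2}.$$

A large fixed $b$ gives $\mathbb E_s\max_us\cdot u\ge2\kappa N$ for some $\kappa>0$. By the Efron–Stein inequality, this maximum has variance at most $4\max_u|u|^2\le CN$. The second claim therefore holds for uniformly random $s$.

Finally, for a diagonal sign matrix $S$, the map $(W,\xi,\phi)\mapsto(SWS,S\xi,S\phi)$ preserves the law of the disorder, equation (2.1) and typicality. The probability in question is thus the same for every $s$. ∎

### 3.4 Dimension of participation

*Proof of Theorem 2.* (a) By Proposition 7 and Markov's inequality, with high probability in $W$, all inputs outside a set of measure $o(1)$ have a typical equilibrium with $s\cdot u\ge\kappa N$.

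For $\xi_1\ge0$, select such an equilibrium when it exists, and any equilibrium otherwise. Measurable choices exist because $T$ is proper and these conditions are closed. For $\xi_1<0$, set $\phi(\xi)=-\phi(-\xi)$.

The law $\mu$ is symmetric, so the mean output vanishes. Symmetry and typicality give the Gaussian single-neuron law. By (2.2) and Cauchy–Schwarz, the exceptional inputs contribute $o(N)$ to the trace, so $\operatorname{tr}C^f=N(\rho+o(1))$. We also have

$$s^{\mathsf T}C^fs=\int(s\cdot u)^2d\mu\ge\tfrac12\kappa^2N^2 .$$

So $C^f$ has an eigenvalue at least $\kappa^2N/2$, and $D_{PR}\le K:=5\rho^2/\kappa^4$.

(b) Take $e_N$ from Lemma 2 and discard the inputs with $Z^\circ\le\sqrt{e_N}$. By Proposition 7, with high probability in $W$ these have measure $o(1)$. For the other inputs, draw $\phi$ from $M^\circ/Z^\circ$ and select $\phi^\star$.

The average of $M$ over $\xi$ is $\nu_W$. Hence the law of $\phi$ is $h\nu_W$ with $h\le e_N^{-1/2}$, and $\int h^2d\nu_W\le e_N^{-1/2}$. Replacing $\phi$ by $\phi^\star$ changes $C^f$ by $o(1)$ in trace norm. By Lemma 2, this partial selection has $D_{PR}/N=(1-\lambda^2U^2)^2+o(1)$.

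Now use this partial selection with probability $1-\theta$, and the selection of (a) with probability $\theta$. The dimension is continuous in $\theta\in[0,1]$, so it takes every intermediate value. ∎

## 4 Applications

### 4.1 Power-law activations

The function $f(x)=\alpha\operatorname{sgn}(x)|x|^p$, with $\alpha>0$ and $0<p<1$, is admissible with $p_0=p$.

For $p\le1/2$ we have $\chi=\infty$, so Theorem 2 applies at every $\lambda>0$ and every $D>0$. This includes the square-root activation simulated in Fig. 1 of [1]. The theorem is asymptotic and $K$ may be very large at weak coupling, so it does not conflict with simulations of a few hundred neurons.

For $p>1/2$, the identity $\langle|x|^{2p}\rangle_G=(2p-1)G\langle|x|^{2p-2}\rangle_G$ gives

$$\chi=\frac{p^2}{2p-1}\Big(1-\frac DG\Big),\qquad\lambda_c^2=\frac{(2p-1)\sqrt\pi}{\alpha^2p^2\,2^p\,\Gamma(p+\frac12)}\Big(\frac{p^2D}{(1-p)^2}\Big)^{1-p}.$$

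Thus, for every $0<p<1$, the strong-coupling scaling regime of [1] lies where the dimension depends on the selection.

### 4.2 Padé activations

Let $f(x)=x/\sqrt{1+y}$ with $y=\beta^2|x|^{2-2p}$, $\beta>0$ and $0\le p<1$. Its derivative $f'=(1+py)(1+y)^{-3/2}$ is positive and decreasing in $y$, and $|f''|\le C/|x|$. So $f$ is admissible with $p_0=1$. The threshold is the unique solution of

$$\lambda_c^2\Big\langle\frac{(1+py)^2}{(1+y)^3}\Big\rangle_{G(\lambda_c)}=1 .$$

Below it, the prediction of [1] for the output dimension holds for every selection. Above it, a bounded dimension is attainable. The same dichotomy holds for $\tanh$.

### 4.3 Comparison to other works

Formula (1.1) is due to [1], with dynamical counterparts in [5–8]. Those works use physical methods and do not address the choice among equilibria. Theorem 1 makes the formula uniform in that choice. Theorem 2 shows that, for $\chi>1$, it is one attainable value among many.

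The proliferation of equilibria was predicted in [10]. Their expected number was computed with static inputs in [11], and rigorously without inputs in [12]. Typical counts in a related model are studied in [13]. An expected count does not imply Theorem 2, which needs widely separated equilibria for typical $W$ and most inputs. In Appendix B we use the determinant identity and the rank-two comparison of [12]. The further ingredient there is inequality (B.2), which controls all equilibria up to $\chi=1$ when $D>0$.

A Gibbs measure of the squared residual, like $\nu_W$, was studied in [14]. The second moment method for critical points was developed in [15]. Lemma 5 does the job usually done by small subgraph conditioning [16], and is related in spirit to dimension-free estimates for sublevel sets of analytic functions [17].

## 5 Conclusions

For admissible activations, the infimum of the participation dimension over selections is $N(1-\lambda^2U^2)^2+o(N)$ when $\chi<1$, and is bounded when $\chi>1$. A sublinear activation therefore does not by itself guarantee an extensive equilibrium dimension. The failure cannot be detected in the limiting distribution of a randomly chosen neuron.

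These results concern solutions of the equilibrium equation. For $\chi>1$, mean-field theory predicts chaotic dynamics [8], and we make no claim about time averages. We have not treated $\chi=1$ or determined the best constant $K$. We also do not know whether a selection can make the dimension larger than (1.1).

## Appendix A. The saddle point

We prove Lemma 1 by Le Cam's local expansion of the likelihood. Give symmetric matrices the inner product $(y,z)=\frac12\operatorname{tr}(\Sigma^{-1}y\Sigma^{-1}z)$, and set $(z_N)_{ab}=\sqrt N(\phi^a\cdot\phi^b/N-\Sigma_{ab})$. Uniformly for $\Sigma\in\mathcal K$ and bounded $y$, Taylor's formula gives

$$\log\frac{\gamma_{\Sigma+y/\sqrt N}}{\gamma_\Sigma}=(y,z_N)-\tfrac12(y,y)+O\Big(\frac{1+|z_N|}{\sqrt N}\Big). \tag{A.1}$$

The supremum of this density ratio over bounded $y$ is at most $Ce^{C|z_N|}$. Each fixed moment of this bound under $\gamma_\Sigma$ is bounded for large $N$.

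(i) Cut $\mathcal K$ along a grid of mesh $N^{-1/2}$, and pick a point $\Sigma_j$ in each nonempty cell. The hypotheses imply $|F(\Sigma)-\Sigma|\ge c|\Sigma-\Sigma_*|$ on $\mathcal K$. Since $f$ grows at most linearly, Bernstein's inequality gives

$$\gamma_{\Sigma_j}(\hat\Sigma\in\text{cell }j)\le Ce^{-cN|\Sigma_j-\Sigma_*|^2}.$$

Apply Hölder's inequality under $\gamma_{\Sigma_j}$ to three factors: $h$, the density ratio, and the indicator of the cell. Summing over the cells with $\sqrt N|\Sigma_j-\Sigma_*|\ge x-C$ proves (i).

(ii) On $\{|y_N|\le x\}$, the density of $\pi_N$ with respect to $\gamma_{\Sigma_*}$ is bounded in $L^2$. The complement is controlled by (i).

(iii) By (i) we may assume that $\psi$ has compact support. Take $\Sigma=\Sigma_*$. By the central limit theorem, $(y_N,z_N)$ converges to a centered Gaussian pair, whose second member $z$ is standard for our inner product. Differentiating $F$ under the integral sign gives $\mathbb E[y\,(v,z)]=Lv$. Hence $y=Lz+y'$ with $y'$ independent of $z$.

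By (A.1) and uniform integrability, the integral converges to $\mathbb E[\psi(y)e^{(y,z)-(y,y)/2}]$. Condition on $y'$ and substitute $w=z-y=(I-L)z-y'$. The weight becomes the standard Gaussian density of $w$, divided by $|\det(I-L)|$. Moreover $y=(I-L)^{-1}(Lw+y')$, and $Lw+y'$ has the original law of $y$. ∎

## Appendix B. The Jacobian below the threshold

We prove Lemma 3. Here $p_0>1/2$, so $|ff'|\le C(1+|x|)$.

**The conditional determinant.** Condition on $Wu+\xi=\phi\in B$. By (2.6), $J$ has mean $J_0=I-\lambda^2\phi(\Lambda u)^{\mathsf T}/(N\hat G)$, which has bounded norm. The function $(\det J)^2$ is convex in each row. So increasing the row covariances to $\lambda^2I/N$ can only increase its mean. For unconditioned $W$,

$$\mathbb E\det(J_0-W\Lambda)^2=\int_0^\infty e^{-x}\det\Big(J_0^{\mathsf T}J_0+\frac{x\lambda^2}N\Lambda^2\Big)dx .$$

This identity [12, Theorem 6] follows by expanding in minors of $W$ and using Cauchy–Binet. Distinct minors are orthogonal, and a minor of order $k$ has second moment $k!(\lambda^2/N)^k$.

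Now $J_0^{\mathsf T}J_0\preceq I+P$, where $P\succeq0$ has rank at most two and bounded norm. Therefore

$$\mathbb E[(\det J)^2\mid Wu+\xi=\phi]\le CH,\qquad H=\int_0^\infty e^{-x}\prod_i\Big(1+\frac{x\lambda^2f'(\phi_i)^2}N\Big)dx\ge1. \tag{B.1}$$

It remains to bound $\int_AH\gamma_{\hat G}$ and $\int_{B\setminus A}\sqrt H\gamma_{\hat G}$.

**The region $\hat G\ge G-\eta$.** Since $\chi<1$ and $p_0>1/2$, there are $m>1$, $\eta\in(0,G-D)$ and $\theta<1$ such that $\langle(\lambda^2f'^2)^m\rangle_g^{1/m}\le\theta$ at $g=G-\eta$. The same holds for larger $g$, because $f'$ is nonincreasing in $|x|$. Expanding the product in (B.1) gives

$$\|H\|_{L^m(\gamma_g)}\le\sum_kk!\binom Nk N^{-k}\theta^k\le\frac1{1-\theta}.$$

On $B$ the variable $\hat G$ is bounded. Lemma 1(i), with $x=0$ and $x=N^{1/4}$, now gives both bounds in this region.

**A length inequality.** For $g>0$ and $z\ge0$, we claim that

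$$\Big\langle\sqrt{1+z\lambda^2f'^2}\;e^{-z\lambda^2f^2/(2g)}\Big\rangle_g\le1+\frac{z\lambda^2\Delta(g)}{2g}. \tag{B.2}$$

For $x>0$ put $h=\sqrt z\lambda f$, $\ell=\sqrt{1+h'^2}$ and $r=\sqrt{x^2+h^2}$. The left side equals $\sqrt{2/(\pi g)}\int_0^\infty\ell\,e^{-r^2/(2g)}dx$, the Gaussian length of the graph of $h$. With $r'$ in place of $\ell$, this expression equals $1$. Since $\ell\ge1$ and $r'\ge x/r$,

$$\ell-r'=\frac{(xh'-h)^2}{r^2(\ell+r')}\le\frac{(xh'-h)^2}{2x^2}.$$

Using $r\ge x$ in the exponential, and then (2.5), proves (B.2).

**The region $D\le\hat G\le G-\eta$.** Cover it by $O(N)$ cells $\{g-1/N<\hat G\le g\}$ with $g\in[D,G-\eta]$. On each cell, $\gamma_{\hat G}\le e^{1/(2D)}\gamma_g$. Splitting the integral in (B.1) into unit intervals gives

$$\int_{\rm cell}\sqrt H\gamma_{\hat G}\le C\sum_{j\ge1}\mathcal I(j/N),\qquad \mathcal I(z)=e^{-Nz/2}\int_{\rm cell}\prod_i\sqrt{1+z\lambda^2f'(\phi_i)^2}\,d\gamma_g .$$

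On the cell, $\exp\big[\frac z{2g}\big(N(g-D)-\lambda^2|u|^2\big)\big]\ge1$. Insert this factor, extend the integral to $\mathbb R^N$, and use (B.2). Since $\lambda^2\Delta(g)\le\lambda^2\Delta(G)=D-G(1-\chi)$, we obtain

$$\mathcal I(z)\le\exp\Big[-\frac{Nz}{2g}\big(D-\lambda^2\Delta(g)\big)\Big]\le e^{-Nz(1-\chi)/2}.$$

On the other hand, $D+\lambda^2\langle f^2\rangle_g-g\ge c$ in this region, so $\gamma_g(\text{cell})\le e^{-cN}$. Cauchy–Schwarz then gives

$$\mathcal I(z)\le\exp\big[\tfrac12Nz\lambda^2\langle f'^2\rangle_D-\tfrac12cN\big].$$

Use the second bound for $z$ below a small constant, and the first bound above it. The total contribution of the region is at most $e^{-cN}$. ∎

## Appendix C. Nearby replicas

We prove Lemma 4, that is, we bound $\int_{A^2\cap\mathcal P}\gamma_{\hat\Sigma}$ at $t=1$. In the coordinates $x=\phi^1$ and $w=\phi^2-\phi^1$,

$$\hat\Sigma=\begin{pmatrix}D&0\\0&0\end{pmatrix}+\frac{\lambda^2}N\operatorname{Gram}(u^1,u^2-u^1)+\epsilon\begin{pmatrix}1&-1\\-1&2\end{pmatrix}. \tag{C.1}$$

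Describe a covariance matrix by its variances $g,\sigma^2$ and its correlation coefficient $r$. On $A^2\cap\mathcal P$ we have $g=G+o(1)$ and $2\epsilon\le\sigma^2\le\delta+2\epsilon$. By (C.1), $r^2\le1-D/g\le r_0^2:=1-D/(2G)$.

Cut this range along a grid of mesh $1/N$ in $(g,\log\sigma,r)$. There are polynomially many cells. For each cell, multiplying one of its matrices by $1+C/N$ gives a matrix $\Sigma$ with $\hat\Sigma\preceq\Sigma\preceq(1+C'/N)\hat\Sigma$ throughout the cell. Hence $\gamma_{\hat\Sigma}\le C\gamma_\Sigma$ there. It suffices to show that the cell has $\gamma_\Sigma$-probability at most $e^{-cN}$, uniformly.

Let $g,\sigma,r$ now be the parameters of $\Sigma$, and put

$$\chi_1=\min(\chi,2),\qquad\theta=\frac{r\chi_1}{2\sqrt G(1-\omega)},\qquad Y_i=\Big(\frac{f(x_i+w_i)-f(x_i)}\sigma-\theta f(x_i)\Big)^2 .$$

Test the inequality $\hat\Sigma\preceq\Sigma$ on the vector $(-\theta,1/\sigma)$. By (C.1), every configuration in the cell satisfies

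$$\frac{\lambda^2}N\sum_iY_i\le\Gamma:=1-2\theta r\sqrt g+\theta^2(g-D). \tag{C.2}$$

Under $\gamma_\Sigma$ the $Y_i$ are independent and identically distributed. We may write $x_i=\sqrt g\,\zeta_1$ and $w_i=\sigma(r\zeta_1+\sqrt{1-r^2}\,\zeta_2)$ with independent standard Gaussians $\zeta_1,\zeta_2$. Almost surely, $Y_i$ extends continuously to $\sigma=0$. At $(g,\sigma)=(G,0)$ it equals

$$Y^0=\big(f'(x)(r\zeta_1+\sqrt{1-r^2}\,\zeta_2)-\theta f(x)\big)^2 .$$

Averaging over $\zeta_2$ first, and dropping a nonnegative term, gives

$$\lambda^2\mathbb EY^0\ge\chi_1(1-r^2)+\theta^2(G-D)-2\theta r\omega\sqrt G .$$

By the choice of $\theta$, this means $\lambda^2\mathbb EY^0-\Gamma\ge\chi_1-1>0$.

By monotone convergence and compactness of $[-r_0,r_0]$, there is a fixed $b$ with $\lambda^2\mathbb E\min(Y^0,b)-\Gamma\ge(\chi_1-1)/2$ for all $r$. The truncated mean is continuous in $(g,\sigma,r)$. So for small $\delta$ and large $N$, every cell has

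$$\lambda^2\mathbb E\min(Y_i,b)-\Gamma\ge(\chi_1-1)/4 .$$

Hoeffding's inequality bounds the probability of (C.2) by $e^{-cN}$. ∎

## Appendix D. From positive probability to high probability

We prove Lemma 5. Expand $Z_N$ in Hermite polynomials, so that $\mathbb E\,Z_N(X)Z_N(X_t)=\sum_kr_{N,k}t^k$ with $r_{N,k}\ge0$. The coefficients are bounded. Pointwise convergence therefore gives $r_{N,k}\to r_k$, where $R(t)=\sum_kr_kt^k$ on $[0,1)$.

By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. Since $R$ is analytic at $1$, there is $\tau>1$ with $\sum_kr_k\tau^k<\infty$, and $\sum_kr_k=R(1)$.

Let $P_N$ be the truncation of $Z_N$ at degree $k_N$, where $k_N\to\infty$ slowly enough that

$$\mathbb E(Z_N-P_N)^2\to0,\qquad\sum_{k\le k_N}r_{N,k}\tau^k\le C .$$

The first property uses the convergence at $t=1$. Since $R(0)>0$, the Paley–Zygmund inequality gives $\mathbb P(P_N\ge c_0)\ge c_0$ for some $c_0>0$.

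Consider the random trigonometric polynomial $p(\vartheta)=P_N(X\cos\vartheta+X'\sin\vartheta)$. It is stationary, with $\mathbb E\,p(0)p(\vartheta)=\sum_{k\le k_N}r_{N,k}\cos^k\vartheta$. The Fourier coefficients of $\cos^k$ are nonnegative, sum to one, and vanish for $|j|>k$. Hence

$$\mathbb E\sum_j\tau^{|j|}|\hat p(j)|^2\le C .$$

For fixed $b$, the periodic functions with $\sum_j\tau^{|j|}|\hat p(j)|^2\le b$ and $\|p\|_\infty\ge c_0$ form a compact set in the uniform norm. Each is analytic and nonzero, so it has finitely many zeros. By compactness, the normalized measure of $\{\vartheta:|p(\vartheta)|\le a\}$ is at most $\varepsilon_b(a)$ throughout this set, where $\varepsilon_b(a)\to0$ as $a\to0$.

For each $\vartheta$, the values $p(\vartheta)$ and $p(\vartheta+\pi/2)$ are independent copies of $P_N$. Thus

$$c_0\,\mathbb P(|P_N|\le a)\le\mathbb P\big(|p(\vartheta)|\le a,\ \|p\|_\infty\ge c_0\big).$$

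Averaging over $\vartheta$ bounds the left side by $C/b+\varepsilon_b(a)$. Let $N\to\infty$, then $a\to0$, and then $b\to\infty$. Since $Z_N-P_N\to0$ in probability, the lemma follows. ∎

## Appendix E. From approximate to exact equilibria

We prove Lemma 6. Put $\zeta=T\phi-\xi$, and call a triple good if

$$d(\phi)\le\eta_N/2,\quad\min_i|\phi_i|\ge N^{-2},\quad\|W\|\le N,\quad|\zeta|\le N\sqrt\epsilon,\quad\|J^{-1}\|\le2N^3 .$$

Under the measure $\mathbb P(dW,d\xi)\,M(d\phi)$, the configuration $\phi$ has density $\mathbf 1_A\gamma_{\hat G+\epsilon}$. By Lemma 1(ii), the first two conditions fail on a set of mass $o(1)$.

Fix $\phi\in A$ satisfying them. Then $(W,\xi,\zeta)$ has the law of independent Gaussians, with $\zeta\sim\gamma_\epsilon$, conditioned on $Wu+\xi+\zeta=\phi$. So (2.6) holds with $D+\epsilon$ in place of $D$. We get $\mathbb E\operatorname{tr}W^{\mathsf T}W\le CN$ and $\mathbb E|\zeta|^2\le CN\epsilon$. The third and fourth conditions therefore hold with high probability.

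By (2.6), $W$ is also the sum of two independent matrices, one of which has independent centered Gaussian entries of variance $\sigma^2=c/N$. Sankar, Spielman and Teng [19] proved that adding such a Gaussian matrix to any fixed $N\times N$ matrix gives a matrix $S$ with
$$\mathbb P(\|S^{-1}\|\ge x)\le\frac{2.35\sqrt N}{x\sigma}.$$
Hence $\|(\Lambda^{-1}-W)^{-1}\|\le N^2$ with high probability. The fifth condition follows from $J^{-1}=I+W(\Lambda^{-1}-W)^{-1}$.

For a good triple, consider the map $\psi\mapsto\psi-J(\phi)^{-1}(T\psi-\xi)$ on the ball of radius $\epsilon^{1/4}$ around $\phi$. On this ball $|f'|\le CN^2$ and $|f''|\le CN^4$ in every coordinate. So the derivative of the map has norm at most $CN^8\epsilon^{1/4}\le1/2$. The map moves the center by at most $2N^4\sqrt\epsilon\le\epsilon^{1/4}/2$.

The map is therefore a contraction of the ball. Its fixed point $\phi^\star$ solves (2.1) and is a limit of measurable iterates. Finally, $d(\phi^\star)\le\eta_N/2+\epsilon^{1/4}\le\eta_N$ and $|f(\phi^\star)-f(\phi)|\le CN^2\epsilon^{1/4}\le1/N$. ∎
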